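# Confident Off-Policy Evaluation and Selection in MDPs through a Dimension-Free Likelihood Ratio Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study lower confidence bounds on the value of a policy in an unknown Markov decision process (MDP), computed from data logged by an unknown behavior policy. A natural bound is the smallest value over all models whose log-likelihood is within a threshold of the maximum. Existing finite-sample analyses need a threshold that grows with the number of states. We show that once the last transition out of each state–action pair is replaced by termination, a threshold of about $\ln(1/\delta)+2\ln\ln n$ suffices. This holds in every countable MDP with nonnegative rewards, simultaneously for all sample sizes $n$, and even for a single trajectory. No mixing, coverage or moment assumption is needed. The bound is the value of a convex program. On finite MDPs it is asymptotically optimal, including the constant, in both the moderate and the large deviation regime.

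## 1 Introduction

An agent holds a record of another policy's interaction with an unknown MDP. It must choose one of several target policies and certify a lower bound on the value of its choice. This task arises whenever actions have lasting effects and a new policy cannot be tried before deployment, as in treatment planning or recommendation.

Kuzborskij et al. (2021) addressed the contextual bandit version with a confidence bound for self-normalized importance weighting, and asked for an extension to MDPs. They also found that empirical likelihood (EL) gives bounds very close to the true value, but that its coverage, guaranteed only asymptotically, fails in finite samples.

In MDPs this tension is sharper. Trajectory importance weights require a known behavior policy and can grow exponentially with the horizon. Likelihood methods avoid both problems, and asymptotically their threshold has one degree of freedom, because the value is a single number. Their finite-sample guarantees, however, pay for the dimension of the whole model (Dai et al., 2020; Li et al., 2025). This paper removes that cost.

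**Contributions.** The main result is a likelihood ratio bound whose threshold depends only on $n$ and $\delta$. It is stated in Section 3 and proved in Section 4. Section 5 shows that ordinary EL has no such threshold. Section 6 proves that the bound is tight and derives a guarantee for policy selection.

## 2 Notation and preliminaries

**Off-policy evaluation for MDPs.** We call a state–action pair a *cell* and assume there are countably many. Executing cell $z$ produces an outcome $(R,S')\sim P_z$, where $R\in[0,\infty)$ and $S'$ is a state or the terminal symbol $\dagger$. The discount $\gamma\in[0,1]$ and the initial state distribution are known. An unknown initial distribution can be modeled by an extra start cell.

Fix a stationary target policy $\pi$, and let $\nu$ be the law of its first cell. Write $Q$ and $V$ for its value functions, with $V(\dagger)=0$, and $d(z)$ for its expected discounted number of visits to $z$. Its value is $v=v(\pi)=\sum_z\nu(z)Q(z)$.

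The log is a sequence $(Z_t,R_t,S'_t)_{t\ge1}$. The first cell is arbitrary, and given the past,
$$(R_t,S'_t)\sim P_{Z_t},\qquad Z_{t+1}\sim\pi_b(\cdot\mid Z_t,R_t,S'_t)$$
for an unknown kernel $\pi_b$, the *logger*. This covers a single trajectory of a stationary behavior policy, repeated episodes, i.i.d. transitions, and repeated sweeps of a simulator.

**Best-policy selection.** Given a finite set $\Pi$ of target policies, we score each by a lower confidence bound and return one with the highest score.

**Reweighted models.** Fix $n$, and let $I_z=\{t\le n:Z_t=z\}$ and $N_z=|I_z|$. For each visited cell, *replace the outcome of its last visit by the null outcome* $(0,\dagger)$.

A weight vector is a vector $p\in(0,1]^n$ with $\sum_{t\in I_z}p_t=1$ for every visited $z$. It defines an MDP $M(p)$ in which $z$ produces the outcome of $t\in I_z$ with probability $p_t$. Unvisited cells produce the null outcome. Let $v_n(p)$ be the value of $\pi$ in $M(p)$, and let
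$$\ell_n(p)=-\sum_{t=1}^n\ln(N_{Z_t}p_t)\ \ge 0$$
be the empirical log-likelihood ratio. It vanishes at $\hat p_t=1/N_{Z_t}$. Hats denote quantities of the fitted model $M(\hat p)$, so $\hat v_n=v_n(\hat p)$.

## 3 Confidence bound for the likelihood ratio

Define
$$L_n(x)=\min\{v_n(p):\ell_n(p)\le x\},\qquad \Phi_n(\lambda)=\min_p\{\lambda v_n(p)+\ell_n(p)\}.$$
The null outcomes make $v_n$ finite and continuous, and $\ell_n$ has compact sublevel sets. Hence both minima exist.

**Theorem 1.** *Consider any MDP, target policy and logger as above, and let $\delta\in(0,1)$.*

*(i) For each $\lambda>0$ and each $n$, $\;\mathbb E\,e^{\Phi_n(\lambda)}\le e^{\lambda v}$. Moreover, for each $\lambda>0$, with probability at least $1-\delta$,*
$$v\ge\frac{\Phi_n(\lambda)-\ln(1/\delta)}{\lambda}\qquad\text{for all }n\ge1.$$

*(ii) Let $x_n(\delta)$ be the positive solution of $e^x=(x+6)\ln^2(n+4)/\delta$. With probability at least $1-\delta$,*
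$$v\ge L_n\big(x_n(\delta)\big)\qquad\text{for all }n\ge1.$$

**Comments.** The threshold involves neither the size of the MDP nor its horizon. The logger may be periodic or transient, and it may never visit cells that $\pi$ uses. Poor coverage makes the bound smaller but does not invalidate it.

The sample size may be chosen after looking at the data. By the law of the iterated logarithm, this already requires a term of order $\ln\ln n$ for one Bernoulli mean.

Rewards may be unbounded. In particular, a contextual bandit with arbitrary contexts and known importance weights $W_t$ is the case of one cell with reward $W_tR_t$ and immediate termination.

**Computation of the bound.** $L_n(x)$ is the infimum of $\sum_z\nu(z)q(z)$ subject to $\ell_n(p)\le x$ and, for every visited $z$,
$$\sum_{t\in I_z}p_t\le1,\qquad\sum_{t\in I_z}p_t\Big(R_t+\gamma\sum_a\pi(a|S'_t)\,q(S'_t,a)\Big)\le q(z).$$
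Here the outcomes are the modified ones, and $q$ is positive on visited cells and zero elsewhere. This is a geometric program with at most $2n$ variables, so it is convex in $(\ln p,\ln q)$.

## 4 Proof of Theorem 1

We may assume $v<\infty$, and we condition on $Z_1$. The proof shows that $e^{\Phi_n(\lambda)}$ is a supermartingale when time runs *backwards*. The four paragraphs below treat the deletion of one transition, the order of deletions, the limit $n\to\infty$, and the choice of $\lambda$.

**Deleting one transition.** Fix a cell $z$ with $N_z=m+1\ge2$. Label its transitions $0,\dots,m$, with $0$ the null one, and freeze the weights of all other cells.

Starting with transition $j$, let $g_j$ be the expected discounted reward collected before the next return to $z$. Let $1-h_j$ be the expected discount factor at that return, counted as zero if there is none. Then $g_j\ge0$, $h_j\in[0,1]$ and $(g_0,h_0)=(0,1)$. Decomposing trajectories at their visits to $z$ gives
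$$v_n(p)=\alpha+\alpha'\,\frac{\sum_jp_jg_j}{\sum_jp_jh_j},\tag{1}$$
where $\alpha,\alpha'\ge0$ do not depend on the weights of $z$. Thus the value depends on each cell through a self-normalized ratio.

Let $\psi(y)=y-1-\ln y$. For $0\in J\subseteq\{0,\dots,m\}$ and $a\ge0$, put
$$F(J)=\min_{y\in(0,\infty)^J}\Big\{a\,\frac{\sum_{J}y_jg_j}{\sum_Jy_jh_j}+\sum_J\psi(y_j)\Big\}.$$
Minimizing over the scale of $y$ turns the penalty into $-\sum_J\ln(|J|p_j)$, where $p_j=y_j/\sum_k y_k$. This is the contribution of the cell to $\ell_n$.

**Lemma 1.** *For $J=\{0,\dots,m\}$,*
$$\frac1m\sum_{i=1}^me^{F(J\setminus\{i\})}\le e^{F(J)}.$$

*Proof.* Let $y$ attain $F(J)$. Put $\omega_j=y_jh_j$, $H=\sum_j\omega_j$, $\theta=\sum_jy_jg_j/H$ and $u=a/H$. Stationarity gives
$$uy_j(g_j-\theta h_j)=1-y_j.\tag{2}$$
Summing over $j$ yields $\sum_j(y_j-1)=0$. The case $j=0$ shows that $b:=y_0-1\ge0$ and $u\theta=b/(1+b)$. Write $b_j=(y_j-1)_+$. Since $g_j\ge0$ and $\omega_j\le y_j$, equation (2) implies
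$$b_j\le\tfrac{b}{1+b}\,\omega_j,\qquad b_j\le b_0=b,\qquad\omega_j\le\omega_0.\tag{3}$$

Fix $i\ge1$ and try the weights $y'_j=y_j(1+\rho_j)$ for $j\ne i$, where $\rho_j\ge0$. Let $H'=\sum_{j\ne i}y'_jh_j$. By (2),
$$D:=u\sum_{j\ne i}y'_j(g_j-\theta h_j)=(y_i-1)-\sum_{j\ne i}\rho_j(y_j-1).$$
The ratio term of the objective changes by $DH/H'$. The penalty changes by $\ln y_i-D+\sum_{j\ne i}(\rho_j-\ln(1+\rho_j))$. Hence
$$F(J\setminus\{i\})-F(J)\le\ln y_i+c_i,\qquad c_i:=\tfrac12\sum_{j\ne i}\rho_j^2+D\,\frac{H-H'}{H'}.$$

If $y_i\le1$, take $\rho=0$, which gives $c_i\le0$. Since $\sum_{i\ge1}y_i=m-b$, it remains to achieve
$$\sum_{i\ge1:\,b_i>0}(1+b_i)(e^{c_i}-1)\le b.\tag{4}$$

For $i\ge1$ with $b_i>0$, define
$$\zeta_i=\frac{b_i^2}{\sum_{j\ne i}b_j^2},\qquad\epsilon_i=\frac{\omega_i}{H-\omega_i},\qquad k_i=\frac{b_i(1+b)}{b(1+b_i)}\le1.$$
By (3), index $0$ maximizes both $b_j$ and $\omega_j$. The first two denominators are therefore at least $\sum_{j\ge1}b_j^2$ and $\sum_{j\ge1}\omega_j$. So $\sum_i\zeta_i\le1$ and $\sum_i\epsilon_i\le1$.

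Take $\rho_j=s\,b_ib_j/\sum_{k\ne i}b_k^2$, with $s\in[0,1]$ chosen below. Then $D=(1-s)b_i$ and $H'\ge H-\omega_i$. By (3) and $\omega_i\le1+b_i$,
$$H-H'\le\omega_i-s\,b_i\tfrac{1+b}{b}\le\omega_i(1-sk_i).$$
Consequently,
$$c_i\le\tfrac12s^2\zeta_i+(1-s)\,b_i(1-sk_i)\,\epsilon_i.$$

If $b\ge2$, take $s=1$. The left side of (4) is then at most $(1+b)(\sqrt e-1)\le\frac23(1+b)\le b$.

If $b<2$, take $s=2b/(1+2b)$. Then
$$\frac s2\le\frac b{1+b+b_i},\qquad b_i(1-sk_i)=\frac{b_i(1+2b-b_i)}{(1+2b)(1+b_i)}\le\frac b{1+b+b_i}.$$
After clearing denominators, the last inequality reads $(b-b_i)(1+2b-b_i^2)\ge0$, which holds because $b_i\le b<2$. So $c_i\le b\kappa_i/(1+b+b_i)$, where the numbers $\kappa_i=s\zeta_i+(1-s)\epsilon_i$ sum to at most one. Using $e^c-1\le c/(1-c)$ for $c<1$, we get $(1+b_i)(e^{c_i}-1)\le b\kappa_i$. This proves (4). ∎

Now freeze the other cells at a minimizer for $\Phi_n(\lambda)$, and apply Lemma 1 to (1) with $a=\lambda\alpha'$. Re-optimizing those cells after a deletion can only lower the objective. Therefore:

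> Deleting a uniformly chosen non-null transition from any one cell does not increase $e^{\Phi_n(\lambda)}$ on average.

**Order of deletions.** Assume for now that $\gamma<1$ and that rewards take finitely many values. Call $\xi_t=(Z_t,R_t,S'_t,Z_{t+1})$, with its true outcome, a *step* from $Z_t$ to $Z_{t+1}$. It is *closed at time $n$* if $Z_t\in\{Z_{t+1},\dots,Z_n\}$.

The closed steps are exactly those that keep their outcomes in $M(p)$. A cell with only a null transition behaves like an unvisited cell. So $\Phi_n(\lambda)$ is a fixed function of the multiset $C_n$ of closed steps.

Let $\mathcal G_n$ be generated by $C_n$, by the unordered set of non-closed steps among $\xi_1,\dots,\xi_{n-1}$, and by $\xi_n,\xi_{n+1},\dots$. These data at time $n-1$ determine those at time $n$, so $\mathcal G_n\subseteq\mathcal G_{n-1}$. The next lemma is the classical last-exit argument for counting paths (van Aardenne-Ehrenfest and de Bruijn, 1951; see also Whittle, 1955).

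**Lemma 2.** *Given $\mathcal G_n$, the steps that left $Z_n$ before time $n$ are in exchangeable order.*

*Proof.* Let $z=Z_n$. Encode $\xi_1,\dots,\xi_{n-1}$ by listing, for each cell, its departing steps in order. Permute the list of $z$. Then walk from $Z_1$, always using the next listed step, until the list of the current cell is exhausted.

Count the start as an arrival. Every cell other than $z$ has as many listed departures as arrivals, so the walk stops at $z$. Hence the unused steps enter and leave every cell equally often, and none leaves $z$.

Suppose some step is unused. Among cells with an unused departure, choose the one whose last departure in the original path is latest. That departure is unused, so its destination $z'$ also has an unused departure. Thus $z'\ne z$, and the original path left $z'$ afterwards. This contradicts our choice.

So the new path uses every step. It has the same probability, endpoint, closed steps and non-closed steps as the original. The future depends on the path only through its endpoint, which proves the claim. ∎

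If $Z_n$ is visited for the first time, then $C_{n-1}=C_n$. Otherwise $C_{n-1}$ is $C_n$ with the latest closed step out of $Z_n$ deleted. By Lemma 2 this deletion is uniform given $\mathcal G_n$, so
$$\mathbb E\big[e^{\Phi_{n-1}(\lambda)}\mid\mathcal G_n\big]\le e^{\Phi_n(\lambda)}.\tag{5}$$

**The limit.** Modify the logger so that after each step it jumps to $Z_1$ with probability $\eta>0$. It now visits every cell it can reach infinitely often. The successive outcomes of such a cell are i.i.d., so their empirical law converges to $P_z$ in total variation.

Let $v'\le v$ and $d'$ be the value and occupancy of $\pi$ when all other cells produce the null outcome. By the Bellman equation, $|\hat v_m-v'|$ is at most a constant times the $d'$-weighted sum of the total variation errors. Dominated convergence gives $\hat v_m\to v'$ almost surely. Since $\Phi_m(\lambda)\le\lambda\hat v_m$ and $\hat v_m$ is bounded, (5) gives
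$$\mathbb E\,e^{\Phi_n(\lambda)}\le\lim_{m\to\infty}\mathbb E\,e^{\lambda\hat v_m}\le e^{\lambda v}.\tag{6}$$
The modification changes the law of the first $n$ steps by at most $n\eta$ in total variation. Letting $\eta\to0$ proves (6) for the original logger.

Let $\varrho$ be a probability measure on $[0,\infty)$. Apply the maximal inequality for nonnegative supermartingales along $n=m,m-1,\dots,1$, and let $m\to\infty$. By (5) and (6),
$$\mathbb P\Big(\exists n:\int e^{\Phi_n(\lambda)-\lambda v}\,\varrho(d\lambda)>\frac1\delta\Big)\le\delta.\tag{7}$$

To remove the temporary assumptions, use rewards $\min\{k,2^{-k}\lfloor2^kR\rfloor\}$ and discount $\gamma(1-1/k)$. The rounded log again has the form given in Section 2, and the corresponding value is at most $v$. As $k\to\infty$, the functions $v_n(\cdot)$ increase to the original one, uniformly on compact sets by Dini's theorem. Hence the minima $\Phi_n(\lambda)$ increase to the original ones, and (6) and (7) follow by monotone convergence. Taking $\varrho$ to be a point mass proves (i).

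**Choice of $\lambda$.** Summing over trajectories expresses $v_n(p)$ as a power series in the non-null weights, with nonnegative coefficients and no constant term. We may relax the constraints to $\sum_{I_z}p_t\le1$, because adding any deficit to the null weight preserves $v_n$ and lowers $\ell_n$.

In the variables $\ln p$, the relaxed constraints and $v_n$ are convex and $\ell_n$ is affine. Hence $L_n$ is convex. Multiplying all weights by $e^{-s/n}$ shows that $L_n(x+s)\le e^{-s/n}L_n(x)$. So its right derivative satisfies $L_n'(x)\le-L_n(x)/n$.

Fix $\bar v>v$ and suppose $L_n(x)>\bar v$ at $x=x_n(\delta)$. Then $\lambda_*=-1/L_n'(x)$ lies in $(0,n/\bar v]$. By convexity, every $p$ satisfies
$$\lambda_*v_n(p)+\ell_n(p)\ge\lambda_*L_n(\ell_n(p))+\ell_n(p)\ge\lambda_*L_n(x)+x.$$
Thus $G(\tau)=\Phi_n(\tau/\bar v)-\tau$ exceeds $x$ at $\tau_*=\lambda_*\bar v\le n$.

The function $G$ is concave, $G(0)=0$, and $G(\tau)+\tau$ is nondecreasing. Therefore
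$$\int_0^{\tau_*+1}e^{G(\tau)}d\tau>\tau_*\frac{e^x-1}{x}+(1-e^{-1})e^x\ge\frac{e^x}{x+6}\,(\tau_*+1+e).$$
On this interval, the probability density $1/\big((e+\tau)\ln^2(e+\tau)\big)$ is at least $1/\big((\tau_*+1+e)\ln^2(n+4)\big)$. So the integral of $e^G$ against this density exceeds $1/\delta$.

By (7), the probability that this happens for some $n$ is at most $\delta$. Letting $\bar v\downarrow v$ proves (ii). ∎

## 5 Related work and baseline confidence intervals

The closest works use likelihood regions for MDPs. Dai et al. (2020) prove asymptotic coverage with one degree of freedom for i.i.d. transitions. Their finite-sample result, for a $\chi^2$ variant, uses a threshold proportional to a VC dimension times $\ln n$. Li et al. (2025) treat average reward from one irreducible trajectory and prove large deviation optimality. With $K$ cells, their finite-sample bound costs order $K^2\ln n$, and their evaluation algorithm takes exponential time.

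Other finite-sample methods avoid the profile likelihood. Thomas et al. (2015) and Ryu et al. (2025) use known importance weights. Feng et al. (2021) allow more general dependence, given a function class that contains $Q$. Kueffner et al. (2026) obtain time-uniform bounds by combining confidence sequences for the components of the model. Khamaru et al. (2022) give intervals that are instance-optimal up to constants, using a simulator and at least order $(1-\gamma)^{-2}$ samples per state.

For a single nonnegative mean and fixed $n$, Ming et al. (2026) show that the threshold $\ln(1/\delta)$ is valid. In that special case their result is sharper than Theorem 1(ii).

Several ingredients above have precedents. Gaffke (2005) and Chen et al. (2008) add a pseudo-observation to a single sample. Manole and Ramdas (2023) build confidence sequences from reverse martingales, and mixing over $\lambda$ goes back to Robbins (1970). Cubuktepe et al. (2017) apply geometric programming to parametric MDPs. The main new steps are Lemma 1 and its combination with last-exit exchangeability.

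### 5.1 Baseline confidence intervals

The natural baseline is ordinary EL, which keeps every outcome. Denote its lower bound by $L_n^0(x)$. It admits no dimension-free threshold.

**Proposition 1.** *Fix $N\ge1$. There are MDPs with $K$ cells, and logs with $N$ visits to each cell, such that $\mathbb P(L^0_{KN}(x)>v)\to1$ as $K\to\infty$ whenever $x=o(K)$.*

*Proof.* Start uniformly in one of $K$ cells. Each pays reward one, then returns to itself or terminates, with probability $1/2$ each. Let $\gamma=1/2$, and let the logger sweep through the cells $N$ times.

A cell with return probability $q$ has value $\phi(q)=1/(1-q/2)$, which is strictly convex and $2$-Lipschitz on $[0,1]$. By the law of large numbers and Jensen's inequality, the plug-in value tends to a constant larger than $v=\phi(1/2)$. By the Pinsker and Cauchy–Schwarz inequalities, reweighting within threshold $x$ lowers it by at most $\sqrt{2x/(NK)}\to0$. ∎

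## 6 Tightness and selection

Proofs of Theorems 2 and 3 are in Appendix A.

We say that an MDP has *horizon $T$* if its rewards lie in $[0,1]$ and one of the following holds:

- $\gamma=1-1/T$ and there is no termination;
- $\gamma=1$ and every episode lasts $T$ steps, with time included in the state.

Let $s_z^2=\operatorname{Var}_{P_z}(R+\gamma V(S'))$.

### 6.1 Tightness analysis: comparison with all valid bounds

A rule $L'$ based on $n$ transitions is *$\delta$-valid* if $\mathbb P(L'>v)\le\delta$ for every MDP and logger.

**Theorem 2.** *(a) Fix any log of length $n$, any $\delta\le1/16$ and any $\delta$-valid rule $L'$. Run $L'$ on $n$ fresh transitions from the fitted model $M(\hat p)$, with cells drawn independently with probabilities $N_z/n$. With probability at least $1/2$,*
$$\hat v_n-L'\ \ge\ \frac{\ln(1/\delta)}{4\,x_n(\delta)}\,\Big(\hat v_n-L_n(x_n(\delta))\Big).$$

*(b) Consider an MDP of horizon $T$ with finitely many cells and outcomes. Suppose $(Z_t)$ is irreducible with stationary law $\mu$, and $\sigma_*^2=\sum_zd(z)^2s_z^2/\mu(z)>0$. Let $\ln(1/\delta_n)/\ln\ln n\to\infty$ and $\ln(1/\delta_n)=O(n)$. Then for all $\delta_n$-valid rules $L'_n$ and all $\kappa\in(0,1)$,*
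$$\mathbb P\Big(v-L'_n\ge(1-\kappa)\big(v-L_n(x_n(\delta_n))\big)\Big)\to1.$$

Part (a) holds for every data set but compares performance at the fitted model. Part (b) compares performance at the true model, with the exact constant. The quantity $\sigma_*^2$ is the Cramér–Rao variance (see Jiang and Li, 2016; Yin and Wang, 2020).

We next bound the width in finite samples at the true model. For horizon $T$, let $L_n^c$ be the lower bound for the rewards $1-R$, and put $U_n=T-L_n^c$. By Theorem 1, $U_n(x_n(\delta))$ is an upper confidence bound on $v$.

**Theorem 3.** *Suppose the MDP has horizon $T$ and $\pi$ can reach $K<\infty$ cells. Let $N_{\min}$ be the smallest count among them, and let $\sigma^2=\sum_zd(z)^2s_z^2/N_z$, summed over these cells. There is a universal constant $C$ such that for each $n$, with $x=x_n(\delta)$ and probability at least $1-\delta$,*
$$U_n(x)-L_n(x)\le2\sqrt{2x}\,\sigma+C\,\frac{T^2\ln(2Kn/\delta)}{N_{\min}}.$$

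The right side is read as $+\infty$ when $N_{\min}=0$. The bound becomes informative once $N_{\min}$ exceeds $T$ by a logarithmic factor, and no mixing time appears.

### 6.2 Best-policy selection

**Corollary 1.** *Let $x=x_n(\delta/|\Pi|)$, and let $\hat\pi_n$ maximize the score $L_n^\pi(x)$ over $\Pi$. With probability at least $1-\delta$, $\;v(\hat\pi_n)\ge\max_\pi L_n^\pi(x)$ for all $n$. If the best policy $\pi^*\in\Pi$ satisfies the assumptions of Theorem 3, then for each $n$, with probability at least $1-3\delta$,*
$$v(\pi^*)-v(\hat\pi_n)\le2\sqrt{2x}\,\sigma+C\,\frac{T^2\ln(2Kn|\Pi|/\delta)}{N_{\min}},$$
*where $\sigma$, $K$ and $N_{\min}$ refer to $\pi^*$ alone.*

*Proof.* The first claim follows from Theorem 1 and a union bound. If also $v(\pi^*)\le U_n^{\pi^*}(x)$, then the loss is at most $U_n^{\pi^*}(x)-L_n^{\pi^*}(x)$. Apply Theorem 3 at level $\delta/|\Pi|$. ∎

## 7 Conclusions and future work

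Changing one transition per cell makes the likelihood ratio bound valid at every sample size, with a threshold independent of the MDP. The results here are theoretical, and no experiments were run. Two questions remain open.

**Other loggers and models.** Lemma 2 needs a logger that does not change over time, and the bound is informative only when cells recur. Learning loggers and function approximation are not covered.

**Fixed sample sizes.** We do not know whether, for fixed $n$, the threshold $\ln(1/\delta)$ suffices in every MDP, as it does for one mean.

## Appendix A: Additional proofs

### A.1 An explicit bound

Sums below run over visited cells that $\pi$ can reach, and outcomes are the modified ones. Write $\hat{\mathbb E}_z$ and $\widehat{\operatorname{Var}}_z$ for the mean and variance over uniform $t\in I_z$.

For a function $f$ on cells, let $\vec f_t=\gamma\sum_a\pi(a|S'_t)f(S'_t,a)$, which is zero if $S'_t=\dagger$. Put
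$$X_t=R_t+\gamma\hat V(S'_t),\qquad\varsigma_z^2=\widehat{\operatorname{Var}}_z(X),\qquad\hat\sigma^2=\sum_z\frac{\hat d(z)^2\varsigma_z^2}{N_z},\qquad w=\max_z\frac{\hat d(z)}{N_z},$$
and let $B\ge\max_tX_t$.

Suppose $f$ vanishes on unvisited cells, and let $r(z)=f(z)-\hat{\mathbb E}_z\vec f$ be its residual. The flow equations for $\hat d$ give
$$\sum_z\hat d(z)r(z)=\sum_z\nu(z)f(z).\tag{8}$$
Applying (8) to $f^2$ and using Jensen's inequality gives $\sum_z\hat d(z)\hat{\mathbb E}_z[(\vec f\,)^2]\le\sum_z\hat d(z)f(z)^2$. Also $f^2-(f-r)^2\le2fr$ and $X_t^2-(X_t-R_t)^2\le2BR_t$. These yield two total variance bounds of a standard kind (cf. Azar et al., 2013):
$$\sum_z\hat d(z)\widehat{\operatorname{Var}}_z(\vec f\,)\le2\sum_z\hat d(z)f(z)r(z),\qquad\sum_z\hat d(z)\varsigma_z^2\le2B\hat v_n.\tag{9}$$

**Lemma 3.** *Always $\hat v_n-L_n(x)\le10\sqrt{xBw\hat v_n}$. Under the assumptions of Theorem 3,*
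$$\hat v_n-L_n(x)\le\sqrt{2x}\,\hat\sigma+21\,xT^2/N_{\min}.$$

*Proof.* Let $\ell_n(p)\le x$, and let $Q_p$ be the action-value function of $\pi$ in $M(p)$. Put $f=(\hat Q-Q_p)_+$, with residual $r$, and let $\Delta=\sum_z\hat d(z)r(z)_+$. By (8), $\hat v_n-v_n(p)\le\Delta$.

Let $\tilde X_t=X_t-\vec f_t\in[0,B]$, and let $y_t=\tilde X_t-\hat{\mathbb E}_z\tilde X$ for $t\in I_z$. If $f(z)=0$, then $r(z)\le0$. Otherwise
$$r(z)=\hat{\mathbb E}_z\tilde X-Q_p(z)\le\frac1{N_z}\sum_{t\in I_z}(1-N_zp_t)y_t.$$
For $0\le u<1/B$, the inequality $\psi(N_zp_t(1+uy_t))\ge0$ gives
$$u(1-N_zp_t)y_t\le\psi(N_zp_t)+\psi(1+uy_t)\le\psi(N_zp_t)+\frac{u^2y_t^2}{2(1-uB)}.$$

Take $u=\lambda\hat d(z)/N_z$, sum over $t$, and optimize over $0<\lambda<1/(Bw)$. This gives $\Delta\le\sqrt{2x}\,\tilde\sigma+xBw$, where $\tilde\sigma$ is defined like $\hat\sigma$ with $\tilde X$ in place of $X$. By the triangle inequality and (9), $\tilde\sigma\le\hat\sigma+\sqrt{2w\|f\|_\infty\Delta}$. So, with $c=xBw$,
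$$\Delta\le\sqrt{2x}\,\hat\sigma+c+2\sqrt{xw\|f\|_\infty\Delta}.\tag{10}$$
Since $\|f\|_\infty\le B$ and $\hat\sigma^2\le2Bw\hat v_n$, it follows that $\Delta\le4\sqrt{c\hat v_n}+6c$. Together with $L_n\ge0$, this proves the first claim.

For the second claim, let $\varepsilon=T/N_{\min}$. We may assume $x\varepsilon\le1$, since $\hat v_n\le T$. From any initial cell we can take $B=T$, and $w\le\varepsilon$. The bounds just proved show that $\|f\|_\infty$ and $\Delta$ are both at most $10T\sqrt{x\varepsilon}$. Substitute these into (10). ∎

### A.2 Proof of Theorem 2

**Part (a).** Let $y=\frac14\ln(1/\delta)$, and let $p$ attain $L_n(y)$. The KL divergence between the laws of the fresh log under $M(\hat p)$ and under $M(p)$ is at most $\ell_n(p)\le y$.

The event $\{L'>v_n(p)\}$ has probability at most $\delta$ under $M(p)$. By data processing, its probability under $M(\hat p)$ is at most $(y+\ln2)/\ln(1/\delta)\le1/2$. Finally, convexity of $L_n$ gives $\hat v_n-L_n(y)\ge(y/x)(\hat v_n-L_n(x))$ for $x\ge y$.

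**Part (b).** Let $y_n=\ln(1/\delta_n)$ and $x_n=x_n(\delta_n)$, so that $x_n/y_n\to1$. By passing to subsequences, assume $y_n/n\to\beta\ge0$.

We use the following change of measure. Let $P'$ be an alternative kernel, possibly depending on $n$. Suppose that for some fixed $c>0$, the log-likelihood ratio of $P$ to $P'$ is at most $(1-c)y_n$ with $P$-probability tending to one. Then validity under $P'$ gives
$$\mathbb P\big(L'_n>v(P')\big)\le\delta_n^{c}+o(1)\to0.\tag{11}$$

*Case $\beta=0$.* Define
$$\varphi(z,r,s')=\frac{d(z)}{\mu(z)}\big(r+\gamma V(s')-Q(z)\big),\qquad\eta=(1-\kappa/2)\sqrt{\frac{2y_n}{n\sigma_*^2}},$$
and let $P'_z=(1-\eta\varphi)P_z$. Differentiating the Bellman equation gives $v(P')=v-\eta\sigma_*^2+O(\eta^2)$.

Along the log, the values $\varphi_t$ are bounded martingale differences with $\frac1n\sum_t\varphi_t^2\to\sigma_*^2$. So the log-likelihood ratio is $(1-\kappa/2)^2y_n(1+o_P(1))$. By (11), with probability tending to one,
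$$v-L'_n\ge(1-\kappa/2-o(1))\sqrt{2y_n\sigma_*^2/n}.$$
On the other hand, $\hat v_n-v=O_P(n^{-1/2})$ and $n\hat\sigma^2\to\sigma_*^2$. Lemma 3 then gives $v-L_n(x_n)\le(1+o_P(1))\sqrt{2y_n\sigma_*^2/n}$.

*Case $\beta>0$.* Consider kernels $P'$ supported on the outcomes of $P$ and the null outcome. Let $v_*$ be the minimum of $v(P')$ subject to $\sum_z\mu(z)\mathrm{KL}(P_z\|P'_z)\le\beta$. The tilt above shows that $v_*<v$.

By lower semicontinuity of KL, every limit point of the models attaining $L_n(x_n)$ is feasible. Hence $\liminf L_n(x_n)\ge v_*$ almost surely.

Mixing a minimizer with a small amount of $P$ gives a kernel with divergence strictly below $\beta$ and value arbitrarily close to $v_*$. The law of large numbers and (11) complete the proof. ∎

### A.3 Proof of Theorem 3

Let $\iota=\ln(2Kn/\delta)$ and $\varepsilon=T/N_{\min}$. We may assume $\iota\varepsilon\le1$, since the width is at most $T$. Below, $C$ denotes varying universal constants. Note that $\sum_z\hat d(z)/N_z\le\varepsilon$ from any initial cell, and that $x_n(\delta/(6K))\le C\iota$.

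Let $T_z\le T$ be the discounted number of steps remaining from $z$. Its Bellman equation, for the constant reward one, fails only at null transitions. So (8) gives
$$0\le T_z-\hat Q(z)-\hat Q^c(z)\le T\varepsilon.\tag{12}$$

**Global estimates.** Apply Theorem 1(ii) at level $\delta/(6K)$, together with the first part of Lemma 3, to $3K$ problems. These are the rewards $R$ and $1-R$ from each initial cell, and the reward $\mathbf 1\{Z_t=z\}$ from $\nu$ for each $z$.

In the last problem the true value is $d(z)$ and the fitted value is $\hat d(z)(1-1/N_z)$. We can take $B=2\hat G_z$ there, where $\hat G_z\ge1$ is the fitted occupancy of $z$ when started at $z$.

Write $f=\hat Q-Q$. Using (12), we obtain with probability at least $1-\delta/2$,
$$\|f\|_\infty\le CT\sqrt{\iota\varepsilon},\qquad(\hat d(z)-d(z))_+^2\le C\iota\varepsilon\,\hat G_z\hat d(z).\tag{13}$$

**Estimates within a cell.** Let $Y_t=R_t+\gamma V(S'_t)\in[0,T]$ and $\hat s_z^2=\widehat{\operatorname{Var}}_z(Y)$. The residual of $f$ is $r(z)=\hat{\mathbb E}_zY-Q(z)$.

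We use Theorem 10 of Maurer and Pontil (2009). For $m\ge2$ i.i.d. variables in $[0,1]$, it states that the sample and true standard deviations differ by at most $\sqrt{2y/(m-1)}$ with probability at least $1-2e^{-y}$. Combine this with Bernstein's inequality and a union bound over cells and counts. Nullifying one outcome changes the mean by at most $T/N_z$ and the standard deviation by at most $T/\sqrt{N_z}$. Hence, with probability at least $1-\delta/2$, for both $R$ and $1-R$,
$$|\hat s_z-s_z|\le CT\sqrt{\iota/N_z},\qquad|r(z)|\le C\big(\hat s_z\sqrt{\iota/N_z}+T\iota/N_z\big).\tag{14}$$

**Comparing the variances.** Let $\mathcal V=\sum_z\hat d(z)\widehat{\operatorname{Var}}_z(\vec f\,)$. Since $Y=X-\vec f$, (9) gives $\sum_z\hat d(z)\hat s_z^2\le4T^2+2\mathcal V$. By (9), (13), (14) and Cauchy–Schwarz,
$$\mathcal V\le2\|f\|_\infty\sum_z\hat d(z)|r(z)|\le C\iota\varepsilon T\big(T+\sqrt{\mathcal V}\big).$$
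Thus $\mathcal V\le C\iota\varepsilon T^2$.

In each cell,
$$\hat d\,\varsigma\le d\,s+(\hat d-d)_+\varsigma+\hat d\,|\hat s-s|+\hat d\,\widehat{\operatorname{Var}}(\vec f\,)^{1/2}.$$
Take the norm $\big(\sum_z(\cdot)^2/N_z\big)^{1/2}$. The left side has norm $\hat\sigma$, and the first term on the right has norm $\sigma$. Each remaining term has norm at most $CT\varepsilon\sqrt\iota$:

- For the second term, use (13) and $\hat G_z\varsigma_z^2\le2T^2$, which follows from (9) started at $z$.
- For the third term, use (14).
- The squared norm of the fourth term is at most $\varepsilon\mathcal V$.

So $\hat\sigma\le\sigma+CT\varepsilon\sqrt\iota$, and Lemma 3 gives
$$\hat v_n-L_n(x)\le\sqrt{2x}\,\sigma+C\iota T\varepsilon.$$
The same bound holds for the rewards $1-R$, which have the same variances $s_z^2$. Adding the two bounds and using (12) proves the theorem. ∎
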